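\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\epsilon}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bu}{\bm{u}}
\newcommand{\bv}{\bm{v}}
\newcommand{\bw}{\bm{w}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\iprod}[1]{\langle #1\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{question}{Question}
\newtheorem{remark}{Remark}

\title{A Short Proof of the Constant Factor Approximation\\ for ReLU Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We revisit the theorem of Diakonikolas, Goel, Karmalkar, Klivans and Soltanolkotabi that, under any isotropic log-concave distribution, a ReLU of square loss $O(\opt)+\eps$ can be found with $\tilde O(d/\eps^2)$ samples in time $\tilde O(d^2/\eps^2)$. We give an elementary proof of about one page, which needs only $O(d\log(1/\eps))$ samples.

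The idea is to take one gradient step per example, with step size $1/(d+\|\bx\|^2)$. The progress of such a step is governed by a single inequality between real numbers. No bound on the variance or the concentration of the gradients is required, and these bounds were the main work in earlier proofs. The same inequality also recovers the guarantee for the original algorithm.
\end{abstract}

\section{Introduction}

ReLU regression is the task of fitting one neuron to arbitrarily labeled data. Let $\sigma(a)=\max\{0,a\}$. Given samples from a distribution $\D$ on $\R^d\times\R$, the learner must find a vector $\bw$ whose loss $L_\D(\bw)$ is comparable to $\opt$, where
\[
L_\D(\bw):=\E_{(\bx,y)\sim\D}\big[(\sigma(\iprod{\bw,\bx})-y)^2\big],
\qquad
\opt:=\min_{\bw\in\R^d}L_\D(\bw).
\]
Some assumption on the marginal $\D_\X$ of $\bx$ is needed for an efficient algorithm \citep{MR18}, and there is evidence that loss $\opt+\eps$ is out of reach even for Gaussians \citep{GKK19}. The main theorem of \citet[Theorems 1.1 and 5.1]{DGKKS20} says that loss $O(\opt)+\eps$ is attainable whenever $\D_\X$ is isotropic log-concave. For labels in $[-1,1]$, an optimal vector of norm at most $W$, and failure probability $\delta$, their algorithm uses
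\begin{equation}\label{eq:old}
m=O\Big(\frac{d}{\eps^2}\,(W+1)^2\log^4\frac d\delta\Big)\ \text{ samples and }\ O\Big(dm\log\frac W\eps\Big)\ \text{ time.}
\end{equation}

Most of their proof goes into controlling empirical gradients. Later proofs improve the dependence on $\eps$, but they keep a step of this kind. This suggests a question.

\begin{question}
Can the theorem be proved without comparing an empirical gradient to its mean?
\end{question}

We show that it can, and with bounds that are smaller than \eqref{eq:old}.

\begin{theorem}\label{thm:intro}
Let $\D_\X$ be isotropic log-concave, let $|y|\le1$, and let $\eps\in(0,1]$ and $\delta\in(0,1/2]$. There is an algorithm that draws $n=O(d\log(2/\eps)\log(1/\delta))$ samples, runs in time $O(dn+d\log^2(1/\delta))$, and with probability at least $1-\delta$ returns $\widehat\bw$ with $L_\D(\widehat\bw)\le O(\opt)+\eps$. All implied constants are universal.
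\end{theorem}

The formal statement of \citet{DGKKS20} names a particular algorithm, projected gradient descent on a fixed sample. Our method proves that version too (Theorem~\ref{thm:pgd}). Their second result, an improper approximation scheme for subgaussian marginals, is not treated here.

\subsection{Our Approach}

Let $\bw^*$ be optimal. For each fresh example we make the update
\begin{equation}\label{eq:update}
\bw\ \longleftarrow\ \bw-\frac{\sigma(\iprod{\bw,\bx})-y}{d+\|\bx\|^2}\,\bx ,
\end{equation}
and we follow the single quantity $\E\|\bw-\bw^*\|^2$. Write $g=\sigma(\iprod{\bw,\bx})-y$ and $z=\iprod{\bw-\bw^*,\bx}$. The analysis rests on two observations.

\begin{itemize}
\item A step of size $\eta$ changes $\|\bw-\bw^*\|^2$ by $-2\eta gz+\eta^2g^2\|\bx\|^2$. For a fixed $\eta$, the last term is troublesome, since the label noise may sit exactly where $\|\bx\|$ is large. In \eqref{eq:update} we always have $\eta\|\bx\|^2\le1$, so the change is at most $\eta(g^2-2gz)$. The normalization biases the gradient, but this costs only a constant factor, which the problem allows.

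\item Completing the square gives $g^2-2gz=(z-g)^2-z^2$. Without noise, $|z-g|\le|z|$ for every $\bx$, and $|z-g|\le|z|/2$ on the halfspace $\iprod{\bw+\bw^*,\bx}\ge0$. This halfspace has constant probability wherever $\bw$ and $\bw^*$ lie, so no case analysis on their angle or their norms is needed.
\end{itemize}

It follows that each step multiplies $\E\|\bw-\bw^*\|^2$ by $1-\Omega(1/d)$ and adds $O(\opt/d)$. The fixed point of this recursion is $O(\opt)$.

\subsection{Prior and Related Work}

\citet{DGKKS20} minimize the convex surrogate loss of \citet{AHW95}. They prove that it is strongly convex by integrating over planar sectors, and relate its minimizer to $\opt$ through Chow parameters. To pass to a sample, they use an Orlicz-norm inequality of Talagrand, the covariance estimate of \citet{ALPT10}, and two net arguments. \citet{DKTZ22} obtain $\tilde O(d\,\mathrm{polylog}(1/\eps))$ samples by studying the landscape of the nonconvex loss.

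The closest work, and the simplest earlier proof we know, is that of \citet{WZDD23}, who analyze mini-batch descent on the surrogate. We follow them in measuring progress against $\bw^*$ itself. They prove a sharpness inequality on the ball of radius $2\|\bw^*\|$, using a margin event and a tail truncation. They then bound the variance of the stochastic gradient, a step they describe as the bulk of their technical contribution. In our proof, a scalar inequality and a union bound replace the first step, and the second step disappears, along with mini-batches, projections and tail bounds. Their theorem covers other activations and distributions, and we do not claim to subsume it. \citet{WZC23} analyze unnormalized single-example updates by operator methods, under a symmetry condition that log-concave distributions need not satisfy.

Each of our ingredients has a precedent. The update \eqref{eq:update} is the GLMtron step of \citet{KKKS11}, scaled as in the normalized least-mean-squares and Kaczmarz methods. For linear equations, the recursion above is the one of \citet{SV09} and \citet{Nee10}. \citet{FH25} compare two ReLUs on the set where their midpoint is active, in order to prove lower Lipschitz bounds for ReLU layers. Keeping only an event of constant probability in a nonnegative sum is the small-ball method \citep{KM15}. The confidence boosting step is due to \citet{NY83}; see also \citet{HS16}. Our contribution is the observation that these elementary pieces together prove the whole theorem.

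\section{Preliminaries}

\paragraph{Notation.} We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix, and $\ind[\cdot]$ for an indicator. Running time counts arithmetic operations. Throughout, $c:=10^{-5}$. We make no attempt to optimize constants.

\paragraph{Problem Setup.} The marginal $\D_\X$ has a log-concave density, with $\E[\bx]=0$ and $\E[\bx\bx^T]=\bm I$. In particular, $\E\iprod{\bv,\bx}^2=\|\bv\|^2$ and $\E\|\bx\|^2=d$. We assume $\E[y^2]<\infty$ and fix a minimizer $\bw^*$ of $L_\D$. Since $\sigma$ is $1$-Lipschitz, every $\bw$ satisfies
\begin{equation}\label{eq:loss}
L_\D(\bw)\le2\,\opt+2\|\bw-\bw^*\|^2 .
\end{equation}
Log-concavity enters through two classical one-dimensional estimates.

\begin{fact}[{\citealp[Section 5]{LV07}}]\label{fact:lc}
If $\bx$ is isotropic log-concave and $\bu$ is a unit vector, then $\Pr[\iprod{\bu,\bx}\ge0]\ge1/e$, and the density of $\iprod{\bu,\bx}$ is at most $1$.
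\end{fact}

Let $G(\bu,\bv):=\{\bx:\iprod{\bu,\bx}\ge0\text{ and }|\iprod{\bv,\bx}|\ge\|\bv\|/20\}$. By Fact~\ref{fact:lc} and a union bound,
\begin{equation}\label{eq:G}
\Pr[\bx\in G(\bu,\bv)]\ge\frac1e-\frac1{10}>\frac14\qquad\text{for all }\bu,\bv\in\R^d .
\end{equation}
(If $\bu$ or $\bv$ is zero, the corresponding condition always holds.)

\paragraph{Organization.} Section~\ref{sec:main} contains the complete proof of Theorem~\ref{thm:intro}. Section~\ref{sec:pgd} and the appendices concern projected gradient descent, and are not used in that proof.

\section{Constant Factor Approximation via Normalized Updates}\label{sec:main}

In this section we analyze Algorithm~\ref{algo}. Theorem~\ref{thm:intro} is the case $W=80$ of the following statement.

\begin{theorem}\label{thm:main}
Let $\D_\X$ be isotropic log-concave, $\|\bw^*\|\le W$, $\eps>0$ and $\delta\in(0,1/2]$. Set
\[
T=\Big\lceil\frac dc\ln\Big(2+\frac{72W^2}{\eps}\Big)\Big\rceil,
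\qquad
k=\Big\lceil8\ln\frac1\delta\Big\rceil .
\]
Algorithm~\ref{algo} uses $kT$ samples and $O(dkT+dk^2)$ time, and with probability at least $1-\delta$,
\[
L_\D(\widehat\bw)\le(2+144/c^2)\,\opt+\eps .
\]
If $|y|\le1$, one may always take $W=80$.
\end{theorem}

\begin{algorithm}[ht]
\caption{Normalized GLMtron}\label{algo}
\KwIn{Integers $T,k$ and access to i.i.d.\ samples from $\D$}
Starting from $\bw=0$, apply the update \eqref{eq:update} to $T$ fresh examples in turn.\\
Do this $k$ times independently, and call the results $\bw_1,\dots,\bw_k$.\\
For each $i$, find the smallest closed ball centered at $\bw_i$ that contains $\bw_j$ for more than $k/2$ indices $j$. Output the center $\widehat\bw$ of the smallest of these balls.
\end{algorithm}

The proof rests on an inequality between real numbers.

\begin{lemma}[Scalar inequality]\label{lem:scalar}
For $a,b,y\in\R$, put $z=a-b$, $g=\sigma(a)-y$ and $\xi=y-\sigma(b)$. Then
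\[
g^2-2gz\ \le\ -\tfrac34z^2\,\ind[a+b\ge0]+cz^2+\tfrac2c\,\xi^2 .
\]
\end{lemma}

\begin{proof}
Let $s=\min\{a,0\}-\min\{b,0\}$, so that $z-g=s+\xi$. The number $|s|$ is the length of the negative part of the interval with endpoints $a$ and $b$. Hence $|s|\le|z|$, and $|s|\le|z|/2$ if the midpoint of the interval is nonnegative. Therefore
\[
g^2-2gz=(s^2-z^2)+2s\xi+\xi^2\le-\tfrac34z^2\,\ind[a+b\ge0]+2|z||\xi|+\xi^2 .
\]
Now use $2|z||\xi|\le cz^2+\xi^2/c$ and $c\le1$.
\end{proof}

\begin{lemma}[One step]\label{lem:step}
Fix $\bw\in\R^d$, and let $\bw'$ be the result of applying \eqref{eq:update} with $(\bx,y)\sim\D$. Then
\[
\E\|\bw'-\bw^*\|^2\le\Big(1-\frac cd\Big)\|\bw-\bw^*\|^2+\frac{2\,\opt}{cd}.
\]
\end{lemma}

\begin{proof}
Put $r=\|\bw-\bw^*\|$ and $\eta=1/(d+\|\bx\|^2)$. We apply Lemma~\ref{lem:scalar} with $a=\iprod{\bw,\bx}$ and $b=\iprod{\bw^*,\bx}$, so that $\E[z^2]=r^2$ and $\E[\xi^2]=\opt$. Using first $\eta\|\bx\|^2\le1$ and then $\eta\le1/d$, we get
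\begin{align*}
\|\bw'-\bw^*\|^2-r^2=-2\eta gz+\eta^2g^2\|\bx\|^2
&\le\eta\,(g^2-2gz)\\
&\le-\tfrac34\eta z^2\,\ind[a+b\ge0]+\tfrac1d\big(cz^2+\tfrac2c\xi^2\big).
\end{align*}
By \eqref{eq:G} and Markov's inequality, with probability at least $\frac14-\frac18=\frac18$ we have both $\bx\in G(\bw+\bw^*,\bw-\bw^*)$ and $\|\bx\|^2\le8d$. On this event $a+b\ge0$, $z^2\ge r^2/400$ and $\eta\ge1/(9d)$. Thus
\[
\E\big[\tfrac34\eta z^2\,\ind[a+b\ge0]\big]\ge\frac18\cdot\frac34\cdot\frac1{9d}\cdot\frac{r^2}{400}=\frac{r^2}{38400\,d}\ge\frac{2cr^2}{d}.
\]
Taking expectations in the first display proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each example is independent of the current iterate, so Lemma~\ref{lem:step} can be applied $T$ times. Summing the geometric series gives
\[
\E\|\bw_i-\bw^*\|^2\le e^{-cT/d}\,W^2+\frac{2\,\opt}{c^2}\le\frac{\rho^2}4,
\qquad\text{where }\ \rho:=\Big(\frac{\eps}{18}+\frac{8\,\opt}{c^2}\Big)^{1/2}.
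\]
Call $\bw_i$ \emph{good} if $\|\bw_i-\bw^*\|\le\rho$. By Markov's inequality, each $\bw_i$ is good with probability at least $3/4$. By Hoeffding's inequality, more than half of them are good with probability at least $1-e^{-k/8}\ge1-\delta$.

Suppose this happens. The ball of radius $2\rho$ around a good point contains all the good points, so the selected ball has radius at most $2\rho$. It contains a good point, because two majorities intersect. Hence $\|\widehat\bw-\bw^*\|\le3\rho$, and \eqref{eq:loss} gives $L_\D(\widehat\bw)\le2\,\opt+18\rho^2$, which is the claimed bound. Each of the $kT$ updates and each of the $k^2$ distances takes time $O(d)$.

Finally, suppose $|y|\le1$. Then $\opt\le L_\D(0)\le1$, so $\E[\sigma(\iprod{\bw^*,\bx})^2]\le2\,\opt+2\E[y^2]\le4$. By \eqref{eq:G} with $\bu=\bv=\bw^*$, the same expectation is at least $\|\bw^*\|^2/1600$. Hence $\|\bw^*\|\le80$.
\end{proof}

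\begin{remark}
The proof uses no moment beyond the second. Suppose only that $\E[\bx\bx^T]\preceq\bm I$ and that \eqref{eq:G} holds with constants $\tau,p>0$ in place of $1/20$ and $1/4$. Replacing $8d$ by $2d/p$ gives Lemma~\ref{lem:step}, and hence the loss guarantee of Theorem~\ref{thm:main}, with $c=p^2\tau^2/16$.
\end{remark}

\section{The Same Inequality Suffices for Projected Gradient Descent}\label{sec:pgd}

We now turn to the algorithm of \citet{DGKKS20}. Let $\E_S$ denote the average over a set $S$ of $m$ i.i.d.\ examples, and let $\Pi$ be the projection onto the ball of radius $W$ about the origin. Starting from $\bw^{(0)}=0$, their algorithm iterates
\begin{equation}\label{eq:pgd}
\bw^{(t+1)}=\Pi\Big(\bw^{(t)}-\eta\,\E_S\big[(\sigma(\iprod{\bw^{(t)},\bx})-y)\,\bx\big]\Big).
\end{equation}

\begin{theorem}\label{thm:pgd}
There is a universal constant $C$ with the following property. Let $\D_\X$ be isotropic log-concave, $|y|\le1$, $\|\bw^*\|\le W$, $\eps>0$, $\delta\in(0,1/2]$ and $\eta\in(0,1/3]$. If $m\ge C(d+1/\eps)\ln^3(24m/\delta)$, then with probability at least $1-\delta$,
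\[
L_\D(\bw^{(t)})\le C\,\opt+\eps\qquad\text{for all }t\ge\frac C\eta\ln\Big(2+\frac W\eps\Big).
\]
The same holds if the projection is omitted.
\end{theorem}

For $\eps\le1$, the hypothesis holds once $m$ exceeds a constant multiple of $(d+1/\eps)\log^3(d/(\eps\delta))$, which is within the sample bound in \eqref{eq:old}. Each iteration takes time $O(dm)$, so a constant step size gives the time bound in \eqref{eq:old} as well.

The proof repeats that of Lemma~\ref{lem:step} with $\E_S$ in place of $\E$. Standard inequalities show that the sample inherits the three properties used there: the bound on the covariance, the bound on $\E[\xi^2]$, and \eqref{eq:G}. The details are in Appendix~\ref{app:pgd}.

\section{Conclusions}

The constant factor approximation for ReLU regression follows from one scalar inequality, two one-dimensional facts about log-concave densities, and a step size that makes gradient concentration unnecessary. It would be interesting to know whether the same normalization shortens the known arguments for ReLUs with a bias or for unknown activations.

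\appendix

\section{Standard Inequalities}

The following facts are needed only for Theorem~\ref{thm:pgd}.

\begin{fact}[{\citealp[Section 5]{LV07}}]\label{fact:tail}
If $Z$ is a log-concave random vector and $\ell>1$, then $\Pr[\|Z\|^2>\ell^2\,\E\|Z\|^2]\le e^{1-\ell}$.
\end{fact}

\begin{fact}[{Matrix Chernoff bound; \citealp[Theorem 1.1]{Tro12}}]\label{fact:chernoff}
Let $M_1,\dots,M_m$ be i.i.d.\ positive semidefinite $n\times n$ matrices with $\|M_i\|\le R$. With probability at least $1-\delta$,
\[
\Big\|\frac1m\sum_iM_i\Big\|\le2\|\E M_1\|+\frac{R\ln(n/\delta)}m .
\]
\end{fact}

The cited theorem bounds $\Pr[\|\sum_iM_i\|\ge u\mu]$ by $n(e^{u-1}u^{-u})^{\mu/R}$, for $u\ge1$ and $\mu=m\|\E M_1\|$. The form above follows from $e^{u-1}u^{-u}\le e^{2-u}$.

\begin{fact}[{Vapnik--Chervonenkis inequality; \citealp[Theorem 12.5 and Chapter 13]{DGL96}}]\label{fact:vc}
Suppose a class of sets cuts out at most $N$ subsets from any $m$ points. Then, except with probability $8Ne^{-m\alpha^2/32}$, the frequency of every set of the class in $m$ i.i.d.\ samples is within $\alpha$ of its probability. For affine halfspaces in $\R^d$ one may take $N=(m+1)^{d+1}$.
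\end{fact}

\section{Proof of Theorem~\ref{thm:pgd}}\label{app:pgd}

Let $\ell=\ln(24m/\delta)$ and $\xi=y-\sigma(\iprod{\bw^*,\bx})$, and recall from Theorem~\ref{thm:main} that $\|\bw^*\|\le80$. We claim that, for $C$ large, with probability at least $1-\delta$,
\begin{equation}\label{eq:sample}
\|\E_S[\bx\bx^T]\|\le3,\qquad
\E_S[\xi^2]\le2\,\opt+\frac{81^2\eps}{C},\qquad
\inf_{\bu,\bv}\E_S\,\ind[\bx\in G(\bu,\bv)]\ge\frac18 .
\end{equation}
By Fact~\ref{fact:tail}, applied to $\bx$ and to $\iprod{\bw^*,\bx}$, all the examples satisfy $\|\bx\|^2\le d\ell^2$ and $|\xi|\le81\ell$, except with probability $2me^{1-\ell}\le\delta/4$. Apply Fact~\ref{fact:chernoff} to the matrices $\bx\bx^T\ind[\|\bx\|^2\le d\ell^2]$ and to the scalars $\xi^2\ind[|\xi|\le81\ell]$, each time with failure probability $\delta/4$. Since $\ln(4d/\delta)\le\ell$, the additive terms are at most $d\ell^3/m\le1$ and $81^2\ell^3/m\le81^2\eps/C$. This gives the first two bounds. Each $G(\bu,\bv)$ has the form $H_1\cap(H_2\cup H_3)$ for three halfspaces (possibly all of $\R^d$). So by \eqref{eq:G} and Fact~\ref{fact:vc} with $\alpha=1/8$, the third bound fails with probability at most $8(m+1)^{3(d+1)}e^{-m/2048}\le\delta/4$. This proves the claim.

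Now assume \eqref{eq:sample}, and let $\bw'$ be the result of applying \eqref{eq:pgd} to an arbitrary $\bw$. Define $r,a,b,z,g$ as in the proof of Lemma~\ref{lem:step}. The first bound in \eqref{eq:sample} gives $\E_S[z^2]\le3r^2$. With the Cauchy--Schwarz inequality it also gives
\[
\|\E_S[g\bx]\|^2=\max_{\|\bu\|=1}\big(\E_S[g\iprod{\bu,\bx}]\big)^2\le3\,\E_S[g^2].
\]
The projection does not increase the distance to $\bw^*$, and $3\eta\le1$. Hence, by Lemma~\ref{lem:scalar} and the third bound in \eqref{eq:sample},
\begin{align*}
\|\bw'-\bw^*\|^2-r^2\le\eta\,\E_S[g^2-2gz]
&\le\eta\Big(-\frac18\cdot\frac34\cdot\frac{r^2}{400}+3cr^2+\frac2c\,\E_S[\xi^2]\Big)\\
&\le-c\eta r^2+\frac{2\eta}c\,\E_S[\xi^2].
\end{align*}
Iterating gives $\|\bw^{(t)}-\bw^*\|^2\le e^{-c\eta t}\|\bw^*\|^2+2\E_S[\xi^2]/c^2$. By \eqref{eq:loss}, the second bound in \eqref{eq:sample}, and $\|\bw^*\|^2\le80W$,
\[
L_\D(\bw^{(t)})\le\Big(2+\frac8{c^2}\Big)\opt+160\,We^{-c\eta t}+\frac{4\cdot81^2}{c^2C}\,\eps .
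\]
For $C$ large and $t\ge(C/\eta)\ln(2+W/\eps)$, the first term is at most $C\,\opt$ and each of the other two is at most $\eps/2$. \qed

\end{document}
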